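\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\Sim}{\mathrm{Sim}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{Targeting That Reveals Only Decisions:\\ Training Labels as Decryption Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data holder, such as a mobile network operator, sends one file to a program official. The official knows who is eligible for a benefit in a small sample, and uses the file to select beneficiaries from the rest of the population. Current approaches perturb the file, and pay for privacy with accuracy. We show that one-way functions remove this tradeoff when the official holds only binary labels. For any targeting method based on statistical queries, we construct a release that matches the method's performance to any desired precision, using polynomially many labels. About each person outside the sample, an efficient attacker learns two decision bits and nothing else. The release is unlocked by the correlation between features and labels, which the data holder never observes. We then determine the limits of such protection. With more than logarithmically many features, accurate targeting that resists singling out is possible if and only if one-way functions exist. For linear scores, protection can survive an attacker who knows two covariates of the sample, but three covariates defeat every accurate release.
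\end{abstract}

\section*{Introduction}

Governments and lenders increasingly select beneficiaries using personal data held by someone else. In Togo, emergency cash transfers were directed by a model that predicted poverty from mobile phone records \cite{aiken}. The program needed one decision per person. The records behind those decisions disclose far more.

Kohli and Blumenstock \cite{kb} formalized this \emph{targeting setting}. A data holder hands over a privatized dataset, and an official joins it to training labels that the holder never sees. They proposed targeted differential privacy for this purpose, and measured how much accuracy must be given up for protection against singling out, attribute inference and distinguishing attacks. As they point out, their first two measures come from running particular attacks, which cannot certify that a release is safe. This leaves a basic question open: how little can a single release reveal while still supporting accurate targeting?

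There is a natural reason for pessimism. Since the holder does not know the labels, the file must support every model that the labels might call for. The recipient can then invent labels and retrain as often as it likes. Carlini et al.\ \cite{carlini} use this argument to explain why one-message encodings fall short of secure computation.

This paper makes three contributions. First, we show that the argument can be circumvented. Real labels are correlated with the features in a way that invented labels cannot imitate, and we turn this correlation into a key that opens a single run of the learning algorithm. Second, we show that cryptography is necessary: without one-way functions, every accurate high-dimensional release permits singling out. Third, we determine how much additional knowledge of the training sample a release can withstand. For linear scores, the answer is two covariates.

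\section*{A framework and algorithm for revealing only decisions}

The holder has records $X_1,\dots,X_n$ of people drawn independently from an unknown population. The official has a binary label for each member of a training sample $I$, and must make decisions about the remaining people $O$. The holder knows who is in $I$ (it may nominate the people to be surveyed), but receives no labels and no cryptographic keys. It publishes one file.

Our first result, Theorem~\ref{thm:main} in \emph{Supplemental Information}, applies to any method that selects a budgeted fraction of the population and that uses the data through approximate averages. This is the statistical query model \cite{kearns}, which includes the gradient-based fitting of ridge and logistic regression. Provided that some feature is weakly correlated with the label, the official reaches essentially as many eligible people as the method would with access to the raw data. The number of labels needed is polynomial in the parameters of the problem and does not depend on $n$.

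The file can be simulated from very little. The simulator receives a differentially private summary of the training records and two bits for each person in $O$. One bit is that person's decision. The other is the decision obtained when the two label values are exchanged, which an official can always do. It follows that an efficient attacker singles out someone, using a predicate of population weight at most $w$, with probability at most $24nw$ plus a negligible term (Corollary~\ref{cor:pso}). Blind guessing achieves about $nw$ when $nw$ is small.

The construction rests on a simple observation. A message can be masked with the values of a statistic $\phi$ on training records, so that it is readable when $\phi$ is correlated with the label and hidden when it is not. Now take two statistics $\phi$ and $\psi$, and split a first secret into shares masked by the statistics
\[
t\psi+(1-t)\phi,\qquad 0\le t\le 1 .
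\]
Split a second secret in the same way, with $-\phi$ in place of $\phi$. If $\phi$ and $\psi$ correlate with the label in opposite directions, some statistic in the first family is uncorrelated with it, and the first secret is hidden. If they correlate in the same direction, the second secret is hidden. The official thus obtains at most one secret, and the population determines which. We use these secrets as the input keys of garbled circuits, and show that such comparisons suffice for learning.

\section*{Limits on the protection that a release can offer}

\subsection*{Computation}

Theorem~\ref{thm:owf} concerns an arbitrary release of $d$ binary features. Suppose the official predicts with a constant advantage whenever the label equals one of the features. If $d$ is a large enough multiple of $\log n$, then on some population an unbounded attacker with no labels recovers a member's exact record with constant probability. The predicate describing that record has weight $e^{-\Omega(d)}$. If one-way functions do not exist, a version of this attack runs in polynomial time. Together with our construction, this makes high-dimensional targeting without singling out \emph{equivalent} to the existence of one-way functions.

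The unbounded attack applies to noise addition, random projections and targeted differential privacy alike. It does not conflict with the experiments in \cite{kb}, which use only 10 or 15 features.

\subsection*{Knowledge of the training sample}

An attacker may know more about the sample than a binary label. Theorem~\ref{thm:two} gives a release of accurate linear scores that tolerates two linear covariates. Such an attacker learns almost nothing about people in $O$ beyond the values of those two covariates.

Theorem~\ref{thm:three} shows that no release can do the same for three. The attacker forms random mixtures of its three covariates, treats each mixture as a label, and runs the official's algorithm. The span of $|I|$ resulting decision vectors captures a constant fraction of the total variance of \emph{all} the features. In one concrete model, this fraction is at least $1/\pi-o(1)$ with three covariates, while no efficient attacker with two exceeds $o(1)$ (Corollary~\ref{cor:sharp}). The number three enters through Archimedes' theorem that a coordinate of a random point on the sphere in $\R^3$ is uniformly distributed.

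\section*{Discussion}

When the official holds only binary labels and computation is bounded, accuracy need not be traded for the confidentiality of features. The decisions themselves are still disclosed, so this is consistent with the necessary conditions for accurate targeting in \cite{kb}. When the official holds a rich survey, encryption alone is insufficient, and there remains a role for noise. The two protections can be combined. If our algorithm is run on records that have each been perturbed to satisfy targeted differential privacy, that guarantee survives by post-processing, whatever the attacker knows.

Our positive results establish feasibility. The polynomial number of labels that we use is far beyond the size of current surveys. The learning method and the set $I$ must be fixed before the release, and members of $I$ receive no predictions. Privacy relies on independent sampling and on the stated limits to the attacker's knowledge. In particular, a real-valued label such as consumption may carry as much information as three covariates. Reducing the number of labels is the main problem that we leave open.

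\section*{Methods}

\subsection*{Decision-only privacy}

\paragraph{Preliminaries.} Each person is an independent draw $(x,y,z)$ from a distribution $P$. Here $x\in[-1,1]^d$ is the record, $y\in\{0,1\}$ is the label, and $z$ is what the attacker knows about the person if they belong to $I$. We write $X$ for the matrix of records, $m=|I|$ and $O=[n]\setminus I$. A \emph{scheme} is a pair of randomized algorithms $(A,F)$. The holder publishes $R=A(X)$ and the official computes $F(R,y_I)$. The attacker sees $(R,z_I)$ and knows $P$, $A$ and $F$. Unless we say otherwise, $z=y$.

All sizes are bounded by polynomials in a security parameter $\lambda$, on which $P$ may depend. Accuracy parameters lie in $(0,1]$ and are at least inverse polynomial. Efficient schemes run in polynomial time. Efficient attackers, including attackers of one-way functions, are polynomial-size circuits. We write $\approx$ for computational indistinguishability and $\negl$ for a negligible function of $\lambda$. Real numbers are carried to polynomially many bits, and we omit the exponentially small rounding errors.

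A mechanism is $\epsilon$-\emph{differentially private} if changing one record changes the probability of each event by a factor of at most $e^\epsilon$ \cite{dmns}. We take $\epsilon\le1$.

\begin{defn}\label{def:only}
$A$ is $\epsilon$-\emph{decision-only private} if there is an efficient simulator $\Sim$ with the following property. For every $P$ there is an $\epsilon$-differentially private mechanism $\Lambda(X_I)$, whose output determines two rules $h_+,h_-:[-1,1]^d\to[0,1]$, such that for every $J\subseteq I$ with $|J|\le\lambda$,
\[
\big(A(X),\,y_I,\,X_{O\cup J}\big)\approx
\big(\Sim(\Lambda(X_I),(D_i^+,D_i^-)_{i\in O}),\,y_I,\,X_{O\cup J}\big).
\]
Here the $D_i^\pm$ are independent coin flips with means $h_\pm(X_i)$.
\end{defn}

\begin{defn}\label{def:pso}
An attacker \emph{singles out at weight $w$} if it outputs a predicate $\pi$, given as a circuit, that holds for exactly one row of $X$ and has $\P_{x\sim P}(\pi(x)=1)\le w$. We say $A$ \emph{resists singling out} if there is a polynomial $K$ such that, for every $P$ and every inverse polynomial $w$, every efficient attacker succeeds with probability at most $K(\lambda)w+\negl$.
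\end{defn}

This is a computational version of the low-weight condition of Cohen and Nissim \cite{cn}.

\paragraph{Related work.} Jacobsen and Kohli \cite{jk} study allocation under joint differential privacy, where the administrator has access to the features. We hide the features from the administrator. Carlini et al.\ \cite{carlini} prove barriers for encodings of labeled data that yield models usable on raw inputs. Our encoder sees no labels and discloses only decisions. Re-identification from logarithmically many attributes is known for particular models of the release \cite{ns,cmk}, whereas Theorem~\ref{thm:owf} assumes only that the release is useful.

Garg et al.\ \cite{garg} showed that oblivious transfer by one-way communication over an erasure channel is impossible information-theoretically. Agrawal et al.\ \cite{agrawal} achieved it with ideal obfuscation and inverse polynomial error. In their problem the channel's noise selects the secret. In ours the channel's unknown \emph{law} selects it, which is why we can obtain negligible error unconditionally.

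Several of our tools are classical. Masking with correlated data comes from wiretap coding, secret-key agreement and fuzzy commitments \cite{wyner,maurer,jw}, and we amplify secrecy with the XOR lemma of Sahai and Vadhan \cite{sv}. Releasing one key per wire of a garbled circuit is the design of one-time programs \cite{gkr}, where hardware enforces the restriction. Chains of garbled circuits appear in \cite{lo}. We also use randomly shifted rounding from replicable learning \cite{ilps}, the simulation of statistical queries by local randomization \cite{klnrs}, and Kearns' device of guessing an unknown noise rate \cite{kearns}. To our knowledge, the comparison mechanism, the equivalence with one-way functions and the threshold at three covariates are new.

\subsection*{The release algorithm}

A \emph{statistic} is an efficiently computable function from records to $[-1,1]$. A \emph{lockbox} encodes a secret using a list of statistics and some training records (Section~\ref{sec:box}). A \emph{program} is an efficiently computable binary tree of depth $T$. Each internal node $b\in\{0,1\}^{t-1}$ carries two lists $\Phi_0(b),\Phi_1(b)$ of $G$ statistics, and each leaf $b\in\{0,1\}^T$ carries an output $f(b)$. The program may depend on the holder's coins, on $X_O$, and on the records of a reserved set $I_0\subset I$.

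\paragraph{Algorithm 1.} Given a program, the holder proceeds as follows.
\begin{enumerate}
\item Split $I\setminus I_0$ into fixed, disjoint blocks $I_{t,a}$, for $t\in[T]$ and $a\in\{0,1\}$.
\item Garble the circuit $C_{T+1}(b)=f(b)$.
\item For $t=T,\dots,1$, let $S_{t,a}$ consist of the keys that set input $t$ to the value $a$ in the garblings of $C_{t+1},\dots,C_{T+1}$. Garble the circuit $C_t$ that, on input $b\in\{0,1\}^{t-1}$, outputs two lockboxes. Box $a$ encodes $S_{t,a}$ using the list $\Phi_a(b)$ and the block $I_{t,a}$. The secrets, records and coins are hard-wired.
\item Publish the $T+1$ garbled circuits.
\end{enumerate}
The official evaluates $C_1$, decodes whichever box it can, uses the keys to evaluate $C_2$, and continues until it reaches a leaf.

\newpage
\section*{Supplemental Information}

\section{Supplementary Note: Releases Unlocked by Labels}

\subsection{Lockboxes}\label{sec:box}

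For a bounded function $\phi$ of the record, define
\[
c(\phi)=\Cov(\phi(x),y),\qquad v(\phi)=\sqrt{\Var\big(\E[\phi(x)\mid z]\big)}.
\]
The map $c$ is linear, $v$ is a seminorm, and both are bounded in absolute value by $\sup|\phi|$. When $z=y$, we have $|c(\phi)|\le v(\phi)$ by Cauchy--Schwarz. Moreover, since $y$ is binary,
\begin{equation}\label{eq:binary}
c(\phi)=0\ \Longrightarrow\ v(\phi)=0\qquad(z=y).
\end{equation}

Let $\theta=\tanh(\epsilon/2)$. A \emph{report} on a statistic $\phi$ uses two previously unused members $j,j'$ of $I$. It is a random sign $W$ with mean $\theta(\phi(X_j)-\phi(X_{j'}))/2$ given the data. Each value of $W$ has probability between $(1-\theta)/2$ and $(1+\theta)/2$, so a report is $\epsilon$-differentially private. By independence of the two people,
\begin{equation}\label{eq:report}
\E\big[W(y_j-y_{j'})\big]=\theta c(\phi),\qquad
\E\big[(\E[W\mid z_j,z_{j'}])^2\big]=\theta^2v(\phi)^2/2 .
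\end{equation}

Fix a margin $g\in(0,1]$, and set $r=\lceil32\lambda/(\theta g)^2\rceil$ and $N=\lceil2\sqrt r\rceil$. The \emph{lockbox} for a secret $S\in\{\pm1\}^\ell$ and a list $\Phi$ of $G$ statistics encodes each bit $s$ of $S$ separately. Draw $2\lambda G$ signs, called shares, uniformly subject to having product $s$. Assign $2\lambda$ shares to each statistic. For a share $s'$ assigned to $\phi$, output $s'W_1,\dots,s'W_r$, where the $W_k$ are fresh reports on $\phi$. The box uses $4\lambda G\ell r$ people.

Call $\Phi$ \emph{open} if $|c(\phi)|\ge g$ for all $\phi\in\Phi$, and \emph{closed} if $v(\phi)\le1/N$ for some $\phi\in\Phi$.

\begin{lem}\label{lem:box}
(a) There is an efficient decoder, using only the box and $y_I$, that with probability $1-\negl$ returns $S$ if $\Phi$ is open, and rejects if $\Phi$ is closed for $z=y$.

(b) If $\Phi$ is closed and $|J|\le\lambda$, the laws of $(\mathrm{box},z_I,X_J)$ under any two secrets are within total variation distance $\ell2^{-\lambda}$.
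\end{lem}

\begin{proof}
(a) For each share $s'$, the decoder averages the $r$ values $s'W_k(y_j-y_{j'})\in[-1,1]$. It rejects if some average has magnitude below $\theta g/2$. Otherwise it decodes each bit as the product of the signs of that bit's averages.

By \eqref{eq:report} and Hoeffding's inequality, each average is within $\theta g/4$ of $s'\theta c(\phi)$, except with probability $2e^{-\lambda}$. Suppose this holds for all shares. If $\Phi$ is open, the decoder does not reject, and the product is $s\prod_{\phi\in\Phi}(\sign c(\phi))^{2\lambda}=s$. If $\Phi$ is closed for $z=y$, then some $\phi$ has $|c(\phi)|\le1/N<g/4$, and the decoder rejects.

(b) Consider one bit. The \emph{view} of a share consists of its $r$ output signs, the $z$-values of its $2r$ people, and the records of those among them who are in $J$. Given the shares, the views are independent. Let $\mu_k^\pm$ be the law of the $k$th view when that share is $\pm1$. The joint laws of the views for $s=1$ and $s=-1$ differ by the signed measure
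\[
2^{1-2\lambda G}\bigotimes_k(\mu_k^+-\mu_k^-).
\]
Their total variation distance is therefore $\prod_k\mathrm{TV}(\mu_k^+,\mu_k^-)$.

Take $\phi\in\Phi$ with $v(\phi)\le1/N$. At least $\lambda$ of its shares involve no member of $J$. For such a share, compare $\mu_k^\pm$ with the law in which the output signs are independent fair coins. By \eqref{eq:report}, the $\chi^2$-divergence is
\[
(1+\theta^2v(\phi)^2/2)^r-1\le e^{1/8}-1<1/4.
\]
Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the triangle inequality gives $\mathrm{TV}(\mu_k^+,\mu_k^-)\le1/2$. The product is thus at most $2^{-\lambda}$. Changing the bits one at a time proves the claim.
\end{proof}

A \emph{comparison} of statistics $\phi$ and $\psi$ is the pair of lists
\[
\Phi_1=\{t\psi+(1-t)\phi\},\qquad\Phi_0=\{t\psi-(1-t)\phi\},\qquad t\in\{0,\tfrac1N,\dots,1\}.
\]
Its \emph{true answer} is $1$ if $c(\phi)c(\psi)\ge0$, and $0$ otherwise.

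\begin{lem}\label{lem:compare}
Let $z=y$, and let $a$ be the true answer. Then $\Phi_{1-a}$ is closed. If $|c(\phi)|,|c(\psi)|\ge g$, then $\Phi_a$ is open.
\end{lem}

\begin{proof}
Along the segment defining $\Phi_{1-a}$, the covariance is affine in $t$, and the product of its endpoint values is at most $0$. Hence it vanishes at some $t^*\in[0,1]$, and by \eqref{eq:binary} so does $v$. Moving $t^*$ to the nearest grid point changes the statistic by at most $1/N$ in supremum norm, so the list is closed. Along the segment defining $\Phi_a$, the covariance is a convex combination of two numbers of the same sign and magnitude at least $g$.
\end{proof}

\subsection{Analysis of the release algorithm}

We use Yao's garbled circuits in the following form \cite{lp,bhr}. If one-way functions exist, a circuit $C$ can be efficiently transformed into a garbled circuit $\widetilde C$ and $\lambda$-bit keys $k_{j,0},k_{j,1}$ for each input wire $j$. From $(\widetilde C,(k_{j,b_j})_j)$ one can compute $C(b)$. For every fixed $C$ and $b$, this pair is indistinguishable from the output of an efficient simulator that is given only $C(b)$ and the size parameters. The description of $C$ is hidden by garbling a universal circuit.

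Call a path $b\in\{0,1\}^T$ \emph{open} if every list $\Phi_{b_t}(b_{<t})$ is open. Call it \emph{forced} if every list $\Phi_{1-b_t}(b_{<t})$ is closed.

\begin{prop}\label{prop:compile}
Fix the program and all data outside the blocks $I_{t,a}$, and let $R$ be the output of Algorithm 1.

(a) If $b$ is open, and is forced for $z=y$, the official obtains $f(b)$ with probability $1-\negl$.

(b) Suppose $b$ is forced. Let $\mathcal W$ be the reports used in the $2T$ boxes $C_t(b_{<t})$, $t\in[T]$. There is an efficient simulator, not depending on $P$, such that for $|J|\le\lambda$,
\[
(R,z_I,X_{O\cup J})\approx\big(\Sim(b,f(b),\mathcal W),z_I,X_{O\cup J}\big).
\]
\end{prop}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:box}(a) by induction on $t$. At step $t$, the decoder returns $S_{t,b_t}$ and rejects the other box.

For (b), make the following two changes for $t=1,\dots,T+1$ in order.

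First, replace $\widetilde C_t$ and its keys for $b_{<t}$ by their simulation from $C_t(b_{<t})$. The other keys of $\widetilde C_t$ occurred only in the secrets $S_{j,1-b_j}$ with $j<t$, which earlier changes have erased. Once the data, the lockbox coins and the later garblings are fixed, $C_t$ is a fixed circuit and $b_{<t}$ is a fixed input. The remainder of the experiment is then an efficient randomized function of the pair being replaced. By the security of garbling, the change is indistinguishable.

Second, if $t\le T$, replace the secret in box $1-b_t$ of $C_t(b_{<t})$ by the all-ones string. Since $\widetilde C_t$ is now simulated, the data and coins of the block $I_{t,1-b_t}$ enter the experiment only through this box, $z_I$ and $X_J$. They are independent of the secret, and the list is fixed and closed. By Lemma~\ref{lem:box}(b), the change is statistically negligible.

After these changes, the release can be generated from $(b,f(b),\mathcal W)$. Work backward from $t=T+1$, building the two boxes of each step from the reports, the simulated keys and the all-ones string.
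\end{proof}

\subsection{Learning from comparisons}

A \emph{rule} $h$ assigns each record a probability of selection. A \emph{statistical query method} is a deterministic polynomial-time algorithm that adaptively requests the means $\E\chi(x,y)$ of $Q$ efficiently computable functions $\chi$ with values in $[0,1]$, and then outputs an efficiently computable rule. Fix a budget $q$, a slack $\alpha$ and a tolerance $\tau$. The method \emph{attains coverage $\nu$} on $P$ if, whenever all answers are within $\tau$ of the truth, its rule satisfies
\[
|\E h(x)-q|\le\alpha,\qquad \E[y\,h(x)]\ge\nu .
\]

\begin{thm}\label{thm:main}
Assume one-way functions exist. For every statistical query method and all $\kappa,\beta,\epsilon$, there is an efficient scheme with $m=\mathrm{poly}(\lambda,d,Q,1/(\alpha\beta\epsilon\kappa\tau))$ and the following properties.

(a) It is $\epsilon$-decision-only private.

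(b) Suppose the method attains coverage $\nu$ on $P$, and $|\Cov(x_j,y)|\ge\kappa$ for some feature $j$. Then with probability at least $1-\beta-\negl$, the official outputs the decisions of a rule $h\in\{h_+,h_-\}$ that satisfies
\[
|\E h(x)-q|\le3\alpha,\qquad \E[y\,h(x)]\ge\nu-6\alpha .
\]
\end{thm}

\begin{proof}
\emph{The program.} Put $L=2d/(\beta\kappa)$ and $\eta=\min\{\alpha,\tau/(L+3)\}$. Draw a reference statistic $\psi(x)=d^{-1}\sum_j\omega_jx_j$, with the $\omega_j$ independent and uniform on $[-1,1]$. The program has two subroutines.

To estimate a mean $\E\phi$, it takes $\lceil2\lambda/(\theta\eta)^2\rceil$ fresh members $i$ of $I_0$, draws for each a sign with mean $\theta\phi(X_i)$, and divides the average by $\theta$. The error exceeds $\eta$ with negligible probability.

To estimate a ratio $\rho(\phi)=c(\phi)/c(\psi)$, it draws a fresh uniform shift of the grid $\eta\Z$ and runs a binary search over the grid points in $[-L,L]$. The question whether $\rho(\phi)\ge e$ is a node of the tree, namely the comparison of $(\phi-e\psi)/(1+L)$ with $\psi$. Call the result $\hat\rho(\phi)$.

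Write a query as $\chi(x,y)=\chi_0(x)+y\phi(x)$. With $p=\E y$ and $s=c(\psi)\ne0$,
\begin{equation}\label{eq:query}
\E\chi=\E[\chi_0+p\phi]+s\rho(\phi).
\end{equation}
For each pair $(p',s')$ in a grid of mesh $\eta$ on $[0,1]\times[-1,1]$, the program runs the method. It answers each query by \eqref{eq:query}, using $(p',s')$ and the two subroutines. This gives $O(\eta^{-2})$ candidate rules. For each candidate $h$ it estimates $\E h$ and $\rho(h)$, and keeps $h$ if the first estimate is within $2\alpha$ of $q$. Let $h_+$ and $h_-$ be the kept rules with the largest and smallest $\hat\rho$, or the zero rule if none is kept.

The output $f$ consists of the decisions $D_i^\pm$ for $i\in O$, together with $r$ reports on $\psi$ from fresh members of $I_0$. We pad all paths to the same length by comparing $\psi$ with itself. Let $Q'=O((Q+1)\eta^{-2})$ bound the number of ratio estimates, and apply Algorithm 1 with margin
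\[
g=\frac{\beta\eta}{4Q'L(1+L)} .
\]
The quantities $T$, $G=N+1$, $r$, $\ell\le T\lambda$ and $|I_0|$ are polynomial and independent of $n$. Hence so is $m$.

\emph{Privacy.} Let $b$ be the path on which every comparison receives its true answer. It is determined by $P$ and the program. By Lemma~\ref{lem:compare} it is forced, for every $P$ and every choice of coins. Let $\Lambda(X_I)$ consist of $\psi$, the shifts, $b$, and all signs and reports drawn along $b$. Each training record enters only one of these signs or reports, and the statistic applied to it is determined by $P$ and the earlier parts of $\Lambda$. Thus $\Lambda$ is $\epsilon$-differentially private. It determines $h_\pm$, and together with the decisions it determines $(b,f(b),\mathcal W)$. Averaging Proposition~\ref{prop:compile}(b) over the program gives (a).

\emph{Accuracy.} Conditioning on all coefficients except that of the informative feature gives $\P(|s|<1/L)\le d/(L\kappa)=\beta/2$. Assume $|s|\ge1/L$. Then every ratio lies in $[-L,L]$, and along $b$ it is estimated to within $\eta$.

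Each shift is independent of the ratio that it is used to estimate. So, except with probability $\beta/2$, every ratio estimated along $b$ is at least $\beta\eta/(4Q')$ from its grid. The comparisons in the searches then have
\[
\Big|c\Big(\frac{\phi-e\psi}{1+L}\Big)\Big|=\frac{|s|\,|\rho(\phi)-e|}{1+L}\ge g,
\]
and also $|c(\psi)|\ge g$. By Lemma~\ref{lem:compare}, $b$ is open, so the official obtains $f(b)$. From the reports on $\psi$ it learns $\sign s$, and it outputs the decisions of $h=h_{\sign s}$.

Some grid pair has $|p'-p|,|s'-s|\le\eta$. For that pair, every answer has error at most $\eta+\eta+L\eta+\eta\le\tau$. Its candidate $h^*$ therefore has $|\E h^*-q|\le\alpha$ and $\E[yh^*]\ge\nu$, and is kept. Every kept rule has mean within $3\alpha$ of $q$. By the choice of $h$, we have $c(h)\ge c(h^*)-2\eta$. Consequently
\[
\E[yh]=p\,\E h+c(h)\ge p\,\E h^*-4\alpha+c(h^*)-2\alpha\ge\nu-6\alpha.\qedhere
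\]
\end{proof}

\begin{cor}\label{cor:pso}
Against an $\epsilon$-decision-only private release, an efficient attacker singles out at an inverse polynomial weight $w$ with probability at most $24nw+\negl$.
\end{cor}

\begin{proof}
Fix $i\in[n]$ and draw $k=\lfloor1/(2w)\rfloor$ fresh records. Let $E_i$ be the event that the attacker's predicate accepts $X_i$ and rejects all the fresh records. The probability that the predicate accepts $X_i$ and has weight at most $w$ is at most $2\P(E_i)$. The event $E_i$ can be tested efficiently from $X_i$ and the fresh records. Up to a negligible error, we may therefore compute its probability with the simulated release.

If $i\in O$, replace $(D_i^+,D_i^-)$ by fair coins. If $i\in I$, replace $y_i$ by a fair coin, and replace $X_i$ by a fixed record in the input to $\Lambda$. This reduces $\P(E_i)$ by a factor of at most $\max\{4,2e^\epsilon\}\le6$. The predicate is now independent of $X_i$, so by exchangeability $E_i$ has probability at most $1/(k+1)\le2w$. Summing over $i$ gives the claim.
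\end{proof}

\section{Supplementary Note: The Necessity of One-Way Functions}

In this note, records lie in $\{\pm1\}^d$, labels and decisions are written as signs, and $m\le n/2$. Let $X_{I,j}$ denote column $j$ of $X_I$. A scheme has \emph{advantage} $\gamma$ if, for uniformly random $X$,
\[
\E\,\frac1{|O|d}\sum_{i\in O}\sum_{j=1}^dX_{ij}\,F_i(A(X),X_{I,j})\ge\gamma .
\]
That is, when the label equals a random feature, decisions are correct with probability at least $(1+\gamma)/2$.

\begin{thm}\label{thm:owf}
(a) Let a scheme have advantage $\gamma>0$, and let $M$ be an integer with $\max\{n^2,8/\gamma\}\le M\le e^{\gamma^2d/64}$. For some distribution, an unbounded attacker with no labels singles out at weight $1/M$ with probability at least $\gamma/4$.

(b) Let $d/\log\lambda\to\infty$. An efficient scheme that has constant positive advantage and resists singling out exists, for some polynomials $m\le n/2$, if and only if one-way functions exist.
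\end{thm}

\begin{proof}
(a) The attacker can generate the coins of $F$ itself, so we treat them as part of $R$. Let $U$ be a uniformly random $M\times d$ sign matrix and $t:[n]\to[M]$ a uniformly random injection. Put $X_i=U_{t(i)}$ and $R=A(X)$. Then $X$ is uniform. Give each injection $t'$ the score
\[
S(t')=\frac1{|O|d}\sum_{i\in O}\sum_{j=1}^dU_{t'(i),j}\,F_i(R,U_{t'(I),j}),
\]
which can be computed from $(U,R)$. By assumption, $\E S(t)\ge\gamma$.

Let $\mathrm{hit}(t')$ be the fraction of $i\in O$ for which $t'(i)$ lies in the image of $t$. Let $\xi(t')$ be the contribution of the other $i\in O$ to $S(t')$. Then $S(t')\le\mathrm{hit}(t')+\xi(t')$.

Fix $t'$, and condition on $t$, on $R$, and on the rows of $U$ indexed by $t([n])\cup t'(I)$. Since $t'$ is injective, $|O|d\,\xi(t')$ is then a sum of at most $|O|d$ independent fair signs. So $\xi(t')$ is sub-Gaussian with variance proxy $1/(|O|d)$. There are at most $M^n$ injections, and hence
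\begin{equation}\label{eq:max}
\E\max_{t'}\xi(t')\le\sqrt{\frac{2n\ln M}{|O|d}}\le\frac\gamma4 .
\end{equation}

The attacker finds a $t'$ of maximum score, picks $i\in O$ at random, and outputs the predicate ``$x=U_{t'(i)}$''. Since $S(t')\ge S(t)$, we have $\E\,\mathrm{hit}(t')\ge3\gamma/4$. The rows of $U$ are distinct except with probability $M^22^{-d}\le1/M\le\gamma/8$. When they are distinct, the predicate has weight $1/M$ under the uniform distribution on the rows of $U$, and a hit isolates exactly one row of $X$.

Finally, draw the $t(i)$ independently instead. As $M\ge n^2$, they are distinct with probability at least $1/2$. So the attack succeeds with probability at least $\frac12(3\gamma/4-\gamma/8)\ge\gamma/4$. Fixing a suitable $U$ by averaging proves (a).

(b) Suppose one-way functions exist. Apply Theorem~\ref{thm:main}, with $q=\nu=1/2$, to the method that finds the feature most correlated with the label and selects the people for whom it is $1$. The resulting rule errs with probability at most $15\alpha$, so the advantage is constant when $\alpha$ and $\beta$ are small constants. Corollary~\ref{cor:pso} gives resistance.

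Conversely, suppose they do not exist, and let an efficient scheme have constant advantage $\gamma$. Given a polynomial $K$, choose a polynomial $M\ge\max\{n^2,8/\gamma,\lambda K(\lambda)\}$. For large $\lambda$ it satisfies the hypothesis of (a). The map
\[
(U,t,\text{coins})\mapsto(U,R,S(t))
\]
is efficiently computable. Weak one-way functions imply one-way functions \cite[Section 2.3]{goldreich}, so some efficient inverter for this map fails with probability at most $\gamma/8$, for infinitely many $\lambda$.

The attacker runs the inverter on all $|O|d+1$ possible values of $S(t)$, and keeps the injection $t'$ of highest score. Then $S(t')\ge S(t)$ except with probability $\gamma/8$. Using $S(t)\le1$, $\max\xi\ge\xi(t)=0$ and \eqref{eq:max}, we get $\E\,\mathrm{hit}(t')\ge5\gamma/8$. As before, for some fixed $U$ the attacker singles out at weight $1/M$ with probability at least $\frac12(5\gamma/8-\gamma/8)=\gamma/4$. This exceeds $K(\lambda)/M+\negl$ for infinitely many $\lambda$.
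\end{proof}

\section{Supplementary Note: Two Covariates and Three}

In this note, $d\ge3$ and records lie in the Euclidean unit ball.

\subsection{A release that tolerates two covariates}

Say that $z$ \emph{lies in a plane} $V\subset\R^d$ if $V$ is a two-dimensional subspace and $\E[x\mid z]-\E x\in V$ almost surely. In that case, every linear statistic that vanishes on $V$ has $v=0$. Let $\mathbf c=\Cov(x,y)\in\R^d$. For isotropic features, this is the direction of the least squares coefficients.

\begin{thm}\label{thm:two}
Assume one-way functions exist. For all $\alpha,\beta,\epsilon,\kappa,\mu,\sigma$ there is an efficient scheme, with $m$ independent of $n$, that has the following properties.

(a) If $\|\mathbf c\|\ge\kappa$, then with probability at least $1-\beta-\negl$ the official obtains the scores $\langle\hat u,X_i\rangle$, $i\in O$, with independent $\mathcal N(0,\sigma^2)$ noise added. Here $\hat u$ is a unit vector that is independent of $X_O$ and within $\alpha$ of $\mathbf c/\|\mathbf c\|$.

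(b) Suppose $z$ lies in a plane $V$. With probability at least $1-\beta$ over some initial coins of the holder, the following holds given those coins. There is a fixed matrix $H$, with $\|Hu\|\le\mu\sigma\|u\|$ for all $u\perp V$, such that
\[
(R,z_I,X_O)\approx\big(\Sim(\Lambda(X_I),(HX_i+\sigma\zeta_i)_{i\in O}),z_I,X_O\big).
\]
Here $\Sim$ is efficient, $\Lambda$ is $\epsilon$-differentially private, and the $\zeta_i$ are independent standard Gaussian vectors.
\end{thm}

The idea is to publish about $1/\tau$ programs, each of which confines the attacker to a single direction within about $\tau$ of $V$. The squared deviations from $V$ then sum to about $\tau$.

\begin{proof}
\emph{Coordinates.} Use coordinates in a uniformly random orthonormal basis $e_1,\dots,e_d$, and let $L=\lceil4d/\beta^2\rceil$. A coordinate of a random unit vector in dimension at most $d$ has magnitude below $\beta/(2\sqrt d)$ with probability at most $\beta/2$. Hence $|\mathbf c_1|\ge\|\mathbf c\|/L$ with probability at least $1-\beta/2$.

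The projection of $V$ onto the first two coordinates has absolute determinant $\|\mathrm{proj}_Ve_1\|\,|\langle e_2,u^*\rangle|$, where $u^*\in V$ is a unit vector orthogonal to $e_1$. By the same bound applied to each factor, this is at least $1/L$ with probability at least $1-\beta$. The singular values are at most $1$, so both are then at least $1/L$. On this event,
\begin{equation}\label{eq:graph}
u_j=A_ju_1+B_ju_2\quad\text{for all }u\in V,\qquad\text{with }|A_j|,|B_j|\le L .
\end{equation}

\emph{The release.} Set
\[
\tau=\min\Big\{\frac{\alpha}{2\sqrt d},\frac{\beta\mu^2\sigma^2}{48L^2d^2}\Big\},\qquad
\Delta=\frac{\beta\tau}{4d},\qquad\eta=\frac{\Delta}{4L},\qquad g=\frac{\kappa\Delta}{10L^3},
\]
and draw a uniform shift of the grid $\tau\Z$. The basis and this shift are the initial coins.

For each $a\in\eta\Z\cap[-L,L]$, we apply Algorithm 1 to the following program, using fresh people and coins. For $j=3,\dots,d$, it finds a value $\hat\rho_j$ by binary search over the grid points in $[-2L^2,2L^2]$. At threshold $e$, the lists $\Phi_1$ (upper sign, meaning ``at least $e$'') and $\Phi_0$ (lower sign) consist of the statistics
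\begin{equation}\label{eq:lists}
\frac{tx_1\pm(1-t)(x_j-ex_1)+s(x_2-ax_1)}{5L^2},\qquad
t\in[0,1]\cap\tfrac1N\Z,\quad s\in[-L,L]\cap\tfrac1N\Z .
\end{equation}
These take values in $[-1,1]$. Rounding real values of $t$ and $s$ to the grid changes them by at most $1/N$. With $\hat u_a$ the unit vector in the direction $(1,a,\hat\rho_3,\dots,\hat\rho_d)$, the program outputs the scores $\langle\hat u_a,X_i\rangle$ with independent $\mathcal N(0,\sigma^2)$ noise. The holder also publishes polynomially many plain reports on $x_1$ and $x_2$, from further fresh people.

\emph{Accuracy.} Assume $|\mathbf c_1|\ge\|\mathbf c\|/L$, and let $\rho_j=\mathbf c_j/\mathbf c_1\in[-L,L]$. By \eqref{eq:report}, enough plain reports reveal $\sign\mathbf c_1$ and give $\rho_2$ to within $\eta$. The official can therefore choose a program with $|a-\rho_2|\le2\eta$. With probability at least $1-\beta/2$, every $\rho_j$ is at least $\Delta$ from the shifted grid.

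Consider the path that searches correctly for the $\rho_j$. Each statistic in a list on this path has covariance
\[
\frac{\mathbf c_1}{5L^2}\big(t+(1-t)|\rho_j-e|+s(\rho_2-a)\big),
\]
whose magnitude is at least $\kappa(\Delta-2L\eta)/(5L^3)=g$. So the path is open. It is also forced for $z=y$, by taking $s=0$ and arguing as in Lemma~\ref{lem:compare}. By Proposition~\ref{prop:compile}(a), the official obtains its output. The estimated vector is within $\tau\sqrt d$ of $\mathbf c/\mathbf c_1$, whose norm is at least $1$. Hence $\hat u=\sign(\mathbf c_1)\hat u_a$ is within $2\tau\sqrt d\le\alpha$ of $\mathbf c/\|\mathbf c\|$.

\emph{Privacy.} Assume \eqref{eq:graph}, and fix any $a$. Let $\rho_j^a=A_j+B_ja\in[-2L^2,2L^2]$, so that $(1,a,\rho_3^a,\dots,\rho_d^a)\in V$. At a point $u\in V$, the numerator of \eqref{eq:lists} equals
\[
\big(t\pm(1-t)(\rho_j^a-e)\big)u_1+\big(s\pm(1-t)B_j\big)(u_2-au_1).
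\]
Take the lower sign if $\rho_j^a\ge e$, and the upper sign otherwise. Some $t\in[0,1]$ makes the first coefficient vanish, and then some $s\in[-L,L]$ makes the second vanish. The corresponding list is therefore closed. In other words, the path that searches correctly for the $\rho_j^a$ is forced. On that path, $\hat u_a$ is within $\tau\sqrt d$ of $V$.

Let $H$ have these vectors $\hat u_a$ as rows. There are at most $3L/\eta=48L^2d/(\beta\tau)$ of them, so for $u\perp V$,
\[
\|Hu\|^2\le\frac{48L^2d}{\beta\tau}\,\tau^2d\,\|u\|^2\le\mu^2\sigma^2\|u\|^2 .
\]
Let $\Lambda$ consist of the forced paths and all reports. Applying Proposition~\ref{prop:compile}(b) to one program at a time proves (b).
\end{proof}

\subsection{An attack with three covariates}

\begin{lem}\label{lem:arch}
Let $\Gamma$ be a $d\times3$ standard Gaussian matrix, let $t$ be uniform on the unit sphere of $\R^3$, and let $\mathbf w\sim\mathcal N(0,I_d)$. If $\varphi:\R^d\to\R$ is smooth and bounded, with bounded gradient, then
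\[
\E_\Gamma\big\|\E_t\nabla\varphi(\Gamma t)\big\|^2\le\E\,\varphi(\mathbf w)^2 .
\]
\end{lem}

\begin{proof}
Write $\varphi=\sum_l\varphi_l$, where $\varphi_l$ is the Hermite component of degree $l$ \cite[Chapter 11]{od}. The coordinates of $\nabla\varphi_l$ have Hermite degree $l-1$, and $\E\|\nabla\varphi_l\|^2=l\,\E\varphi_l^2$. Let $t'$ be an independent copy of $t$. Given $t$ and $t'$, the vectors $\Gamma t$ and $\Gamma t'$ are standard Gaussians with correlation $\varrho=\langle t,t'\rangle$. The left-hand side therefore equals
\[
\E\langle\nabla\varphi(\Gamma t),\nabla\varphi(\Gamma t')\rangle
=\sum_{l\ge1}l\,\E[\varrho^{l-1}]\,\E\varphi_l^2 .
\]
The interchange is justified because $\sum_ll\,\E\varphi_l^2=\E\|\nabla\varphi\|^2<\infty$. By Archimedes' theorem, $\varrho$ is uniform on $[-1,1]$. Hence $l\,\E[\varrho^{l-1}]$ is $1$ for odd $l$ and $0$ for even $l$.
\end{proof}

Let the rows of $X$ be unit vectors with any distribution. Consider labels $y_I=\mathbf 1\{X_I\mathbf w+\xi>0\}$, where $\mathbf w\sim\mathcal N(0,I_d)$ and $\xi\sim\mathcal N(0,I_m)$ are independent of each other and of $X$. A scheme whose decisions lie in $[-1,1]^O$ has \emph{quality} $\gamma>0$ if
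\[
\E\langle F(R,y_I),X_O\mathbf w\rangle\ge\gamma|O| .
\]
The ideal decisions $\sign\langle\mathbf w,X_i\rangle$ have quality $\sqrt{2/\pi}$. An attacker with \emph{$k$ random covariates} knows $X_I\Gamma$, where $\Gamma$ is an independent $d\times k$ standard Gaussian matrix.

\begin{thm}\label{thm:three}
Let a scheme have quality $\gamma$. With three random covariates and $m$ runs of $F$, an attacker obtains a subspace of $\R^O$ of dimension at most $m$ whose orthogonal projector $\Pi$ satisfies
\[
\E\|\Pi X_O\|_{\mathrm F}^2\ge\frac{\gamma^2}{2}\,|O|=\frac{\gamma^2}{2}\,\|X_O\|_{\mathrm F}^2 .
\]
\end{thm}

\begin{proof}
For $k=1,\dots,m$, the attacker draws $t_k$ uniformly from the unit sphere of $\R^3$ and $\xi_k\sim\mathcal N(0,I_m)$, and computes
\[
F^{(k)}=F\big(R,\mathbf 1\{X_I\Gamma t_k+\xi_k>0\}\big).
\]
It outputs the span of these vectors. For the analysis, define the $|O|\times d$ matrices
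\[
Y_k=F^{(k)}\xi_k^\top X_I,\qquad\bar Y=\frac1m\sum_kY_k .
\]
Their columns lie in the span, so $\Pi\bar Y=\bar Y$.

Condition on $(X,R)$. This pair is independent of $\mathbf w$ and $\Gamma$, because the holder sees no labels. Let $\varphi(\mathbf w)=\E_\xi F(R,\mathbf 1\{X_I\mathbf w+\xi>0\})$, averaging also over the coins of $F$. Differentiating the Gaussian density shows that $\varphi$ is smooth, with bounded Jacobian $D\varphi(\mathbf w)=\E_\xi[F\xi^\top]X_I$. Therefore $\E[Y_k\mid\Gamma]=\E_tD\varphi(\Gamma t)$.

Since $\Gamma t$ is a standard Gaussian vector, integration by parts gives $\E\bar Y=\E[\varphi(\mathbf w)\mathbf w^\top]$. Averaging over $(X,R)$,
\[
\E\langle\bar Y,X_O\rangle=\E\langle\varphi(\mathbf w),X_O\mathbf w\rangle\ge\gamma|O| .
\]
Given $(X,R,\Gamma)$, the $Y_k$ are independent and identically distributed. Lemma~\ref{lem:arch}, applied to each coordinate of $\varphi$, bounds the expected squared norm of their conditional mean by $|O|$. Also $\E\|Y_k\|_{\mathrm F}^2\le|O|\,\E\|X_I^\top\xi_k\|^2=|O|m$. Hence $\E\|\bar Y\|_{\mathrm F}^2\le2|O|$. By Cauchy--Schwarz,
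\[
\gamma|O|\le\E\langle\bar Y,\Pi X_O\rangle\le\sqrt{2|O|\;\E\|\Pi X_O\|_{\mathrm F}^2}.\qedhere
\]
\end{proof}

The attack does not say which vector in the subspace approximates which feature. It does reduce attribute inference for all of $O$ to a regression with $m$ coefficients per feature, however large $n$ is. Our last result shows that two covariates do not permit this.

\begin{cor}\label{cor:sharp}
Let records be uniform on the unit sphere in dimension $d=\lambda$, and assume one-way functions exist. There is an efficient scheme of quality $\sqrt{2/\pi}-o(1)$ against which every efficient attacker with two random covariates, returning a subspace of dimension at most $m$, has
\[
\E\|\Pi X_O\|_{\mathrm F}^2=o(|O|).
\]
Against every scheme of that quality, three random covariates achieve at least $(1/\pi-o(1))|O|$.
\end{cor}

\begin{proof}
The last sentence is Theorem~\ref{thm:three}. For the rest, use Theorem~\ref{thm:two} with $\alpha=\beta=\kappa=\mu=\sigma=1/\lambda$ and $n=\lambda m$, and let the official output the signs of its scores.

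Given $\mathbf w$, symmetry shows that $\mathbf c$ is a positive multiple of $\mathbf w$, with norm $\E[x_1(\Psi(\|\mathbf w\|x_1)-\frac12)]$, where $\Psi$ is the normal distribution function. This norm is $\Omega(d^{-1/2})$ when $\|\mathbf w\|\ge\sqrt d/2$, which has probability $1-o(1)$. Since $\alpha\to0$ and $\sigma\sqrt d\to0$, each decision equals $\sign\langle\mathbf w,X_i\rangle$ with probability $1-o(1)$. This gives the stated quality.

Fix the two covariates, and let $V$ be the column space of $\Gamma$. By symmetry $\E[x\mid z]=\mathrm{proj}_Vx$, so $z$ lies in the plane $V$. The quantity $\|\Pi X_O\|_{\mathrm F}^2/|O|$ lies in $[0,1]$ and is efficiently computable. At a cost of $\beta+\negl$ in its expectation, we may therefore use the simulated release.

Write $X_i=\mathrm{proj}_VX_i+s_i\widetilde X_i$, where $\widetilde X_i\perp V$ and the $s_i$ are independent fair signs. The components in $V$ contribute at most $2|O|/d$ in expectation. Condition on these components and on all $\widetilde X_i$. Flipping $s_i$ moves the mean of $HX_i+\sigma\zeta_i$ by at most $2\mu\sigma$, and so changes its law by at most $\mu$ in total variation. Given the simulator's input, the signs therefore remain independent, with means $\bar s_i$ satisfying $\E|\bar s_i|\le\mu$. They are also conditionally independent of $\Pi$. Splitting into mean and variance,
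\[
\E\|\Pi\,\mathrm{diag}(s)\widetilde X\|_{\mathrm F}^2
\le\E\sum_{i\in O}\bar s_i^2+\E\sum_{i\in O}\Pi_{ii}\le\mu|O|+m .
\]
Altogether, $\E\|\Pi X_O\|_{\mathrm F}^2/|O|\le2/d+\mu+m/|O|+\beta+\negl=o(1)$.
\end{proof}

\end{document}
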